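\documentclass[11pt]{article}
\usepackage{amsmath}
\newcommand{\avg}[1]{\left\langle{#1}\right\rangle}

\begin{document}

\title{A Short Derivation of the Variance of the\\
       Edge Corrected $N$-point Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The covariance of the Szapudi--Szalay estimators is derived for Poisson and
multinomial point processes from a single observation: the estimator is a
sum of uncorrelated terms, one for each $N$-tuplet of the merged data and
random catalogs. In the Poisson model this holds because a point of the
merged catalog has zero mean weight. In the multinomial model it holds
because the window function can be centered without changing the estimator.
The terms of slow convergence never appear, so no combinatorial identity is
needed to cancel them. The resulting formulae are exact for a random catalog
of finite size, and the published ones are their limits.
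\end{abstract}

\noindent{\bf keywords} large scale structure of the universe --
methods: analytical -- methods: statistical

\section{Introduction}

Galaxy correlations are measured by comparing tuplet counts in a data catalog
$D$ with those in a random catalog $R$, and the noise of the measurement
depends on how the counts are combined. Following work on edge effects by
Hewett (1982) and Ripley (1988), Landy \& Szalay (1993) found that
$DD-2DR+RR$ has a variance of order $1/n^2$ for $n$ unclustered points.
Szapudi \& Szalay (1998, hereafter SS) extended this to $(D-R)^N$ and
obtained its covariance for Poisson and multinomial processes. They expand
the product of two estimators in factorial moment measures, enumerate the
ways in which two tuplets can share points, and cancel the resulting
alternating sums. The multinomial reduction was left to a second paper
(Szapudi \& Szalay 1999), where it rests on a double binomial sum proved by
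induction. Keih\"anen et al.\ (2019) treated finite random catalogs for
$N=2$, also by enumerating overlaps.

Related results are known in probability theory. The Poisson formula is the
isometry of multiple Wiener--It\^o integrals (It\^o 1956). The usual proofs
either enumerate coincidences and apply inclusion--exclusion (Last 2016,
Lemma 3.1), or start from special windows and extend by approximation; see
also Last \& Penrose (2011), and Takahashi (2010) for an operator
construction. The orthogonality and the centering used below are due to
Hoeffding (1948, 1961), and were combined with a Poisson sample size by Dynkin
\& Mandelbaum (1983). Giving negative weights to random points is common
practice (Feldman, Kaiser, \& Peacock 1994; Slepian \& Eisenstein 2015), and
random labelling is a standard null model (Diggle \& Chetwynd 1991). Closest
to the Poisson argument given here is the two-sample test of Fromont, Laurent,
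\& Reynaud-Bouret (2013), who merge two Poisson processes and treat a pair
statistic as a quadratic form in random signs. The contribution of this note
is to show that these ideas reduce both formulae of SS, at every order, to a
sum over the diagonal.

The aims are (i) to prove the two formulae without enumerating overlaps or
approximating the window, and (ii) to obtain, at no extra cost, their exact
form for a finite random catalog. \S2 explains the mechanism. \S3 contains
the complete proof, which quotes none of the results above. Consequences,
including the minimal variance property, are discussed in \S4.

\section{Uncorrelated Tuplets}

An $N$-point statistic is a sum over tuplets. Ordinarily two tuplets with one
point in common are correlated, and this produces a variance of order $1/n$.
The correlation disappears if every term averages to zero over each of its
points separately.

To be precise, attach independent random variables $u_1,\ldots,u_M$ to $M$
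points. For a nonempty set $I$ of points, let $T_I$ be a square integrable
function of the $u_j$ with $j\in I$. Call $T_I$ {\it centered} if its average
over any one of these variables, with the others held fixed, is zero. Suppose
that $T_I$ and $T'_J$ are centered and $I\ne J$. Some point belongs to only one
of the two sets, and averaging over that point first gives
$\avg{T_IT'_J}=0$. Therefore, for sums of centered terms,
\begin{equation}
  \Big\langle\sum_I T_I\Big\rangle=0,\qquad
  \Big\langle\sum_I T_I\sum_J T'_J\Big\rangle=\sum_I\avg{T_IT'_I}.
  \label{eq:diag}
\end{equation}

Each term of the SS estimator is a weight times a window function. It will be
seen next that the weight supplies the centering in the Poisson model, and the
window supplies it in the multinomial model.

\section{Derivation of the Covariance}

Let the survey $V$ have finite volume $v>0$, let $N\ge1$, and let the window
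$\Phi$ be a real, symmetric, square integrable function on $V^N$, with
$S=\int\Phi\ne0$. The count $D^iR^{N-i}$ is the sum of
$\Phi(x_1,\ldots,x_i,y_1,\ldots,y_{N-i})$ over ordered choices of distinct
points $x$ from $D$ and distinct points $y$ from $R$. Given their numbers, the
points of both catalogs are independent and uniform in $V$. In the Poisson
model the two numbers are independent Poisson variables with means $\lambda v$
and $\rho v$. In the multinomial model they are fixed at $n,m\ge N$. The
normalized counts in the two models are, respectively,
\begin{equation}
  \hat D^i\hat R^{N-i}=\frac{D^iR^{N-i}}{\lambda^i\rho^{N-i}},\qquad
  \hat D^i\hat R^{N-i}=\frac{v^N\,D^iR^{N-i}}{(n)_i(m)_{N-i}},
\end{equation}
with $(n)_i=n(n-1)\cdots(n-i+1)$. The estimator is $w_N=W/S$, where
\begin{equation}
  W=(\hat D-\hat R)^N=\sum_{i=0}^N\binom Ni(-1)^{N-i}\hat D^i\hat R^{N-i}.
  \label{eq:W}
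\end{equation}
Let $\Phi^{(k)}$ be $\Phi$ integrated over its last $N-k$ arguments. For two
windows $\Phi_a,\Phi_b$ put $S_k=\int\Phi_a^{(k)}\Phi_b^{(k)}$, and, as in SS,
write $S^2$ for $\int\Phi_a\int\Phi_b$. The result to be proved (SS, Equations
11 and 13) is that $\avg{w_N}=0$ in both models, and that
\begin{align}
  \lim_{\rho\to\infty}\avg{w_{a,N}w_{b,N}}
    &=\frac{N!\,S_N}{S^2\lambda^N} &&\text{(Poisson)},
  \label{eq:SSP}\\
  \lim_{m\to\infty}\avg{w_{a,N}w_{b,N}}
    &=\frac1{S^2}\binom nN^{-1}\sum_{k=0}^N\binom Nk(-1)^{N-k}S_kv^k
    &&\text{(multinomial)}.
  \label{eq:SSM}
\end{align}

Merge $D$ and $R$ into one catalog $z_1,\ldots,z_M$. A set $I$ of $N$ of its
points, $i$ of which come from $D$, occurs $i!\,(N-i)!$ times in $D^iR^{N-i}$.
Hence
\begin{equation}
  W=N!\sum_{|I|=N}c_I\,\Phi(z_I),
  \label{eq:sum}
\end{equation}
where $c_I=(-1)^{N-i}/(\lambda^i\rho^{N-i})$ in the Poisson model, and
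$c_I=(-1)^{N-i}v^N/[(n)_i(m)_{N-i}]$ in the multinomial model.

In the Poisson model the merged catalog can be generated first. Draw $M$ from
the Poisson law with mean $(\lambda+\rho)v$, scatter $M$ uniform points, and
assign each independently to $D$ with probability $p=\lambda/(\lambda+\rho)$,
and otherwise to $R$. This standard construction (Kingman 1993) gives the
required catalogs, since it yields $n$ data and $m$ random points with
probability
\[
  e^{-(\lambda+\rho)v}\frac{[(\lambda+\rho)v]^{n+m}}{(n+m)!}
  \binom{n+m}{n}p^n(1-p)^m
  =e^{-\lambda v}\frac{(\lambda v)^n}{n!}\;e^{-\rho v}\frac{(\rho v)^m}{m!}.
\]
Give point $j$ the weight $\epsilon_j=1/\lambda$ if it is assigned to $D$, and
$\epsilon_j=-1/\rho$ otherwise. Then
\begin{equation}
  c_I=\prod_{j\in I}\epsilon_j,\qquad
  \avg{\epsilon_j}=\frac p\lambda-\frac{1-p}\rho=0,\qquad
  \avg{\epsilon_j^2}=\frac1{\lambda\rho}.
\end{equation}
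At fixed $M$ the terms of Equation (\ref{eq:sum}) are thus centered in the
variables $u_j=(z_j,\epsilon_j)$. By Equation (\ref{eq:diag}), $W$ has
conditional mean zero, and the conditional mean of $W_aW_b$ is
$N!^2\binom MN(\lambda\rho)^{-N}S_N/v^N$. Averaging over $M$ with
$\avg{(M)_N}=[(\lambda+\rho)v]^N$ gives $\avg W=0$ and
\begin{equation}
  \avg{w_{a,N}w_{b,N}}
  =\frac{N!\,S_N}{S^2}\left(\frac1\lambda+\frac1\rho\right)^N.
  \label{eq:P}
\end{equation}
(The case $a=b$ shows that $W$ has a finite second moment, which justifies the
other averages over $M$.) Letting $\rho\to\infty$ proves Equation
(\ref{eq:SSP}).

In the multinomial model the $c_I$ are constants. Let $E_j$ average a function
over its $j$th argument. The $E_j$ are commuting orthogonal projections, so
\begin{equation}
  \Phi^\circ=(1-E_1)\cdots(1-E_N)\,\Phi
\end{equation}
is symmetric and has $E_j\Phi^\circ=0$ for every $j$. Replacing $\Phi$ by
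$\Phi^\circ$ does not change $W$. To see this, choose distinct
$x_1,\ldots,x_N$ from $D$ and distinct $y_1,\ldots,y_N$ from $R$, and let
$\Delta_j$ take the difference between setting the $j$th argument to $x_j$
and setting it to $y_j$. Multiplying out the differences shows that Equation
(\ref{eq:W}) is the mean of $v^N\Delta_1\cdots\Delta_N\Phi$ over all such
choices. Now $\Phi-\Phi^\circ$ is a sum of functions, each independent of at
least one argument, and $\Delta_1\cdots\Delta_N$ annihilates every such
function.

With $\Phi^\circ$ in place of $\Phi$, the terms of Equation (\ref{eq:sum}) are
centered in the variables $u_j=z_j$. Equation (\ref{eq:diag}) gives
$\avg W=0$ and
\begin{equation}
  \avg{W_aW_b}=N!^2\avg{\Phi_a^\circ\Phi_b^\circ}\sum_Ic_I^2,
\end{equation}
where the average on the right is over $N$ uniform points. Since the $E_j$ are
commuting orthogonal projections,
\begin{equation}
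  \avg{\Phi_a^\circ\Phi_b^\circ}
  =\avg{\Phi_a\,(1-E_1)\cdots(1-E_N)\Phi_b}
  =\sum_{k=0}^N\binom Nk(-1)^{N-k}\frac{S_k}{v^{2N-k}}.
\end{equation}
There are $(n)_i(m)_{N-i}/[i!\,(N-i)!]$ sets $I$ with $i$ data points, and so
\begin{equation}
  \avg{w_{a,N}w_{b,N}}=\frac1{S^2}
  \left[\sum_{i=0}^N\binom Ni\frac{N!}{(n)_i(m)_{N-i}}\right]
  \left[\sum_{k=0}^N\binom Nk(-1)^{N-k}S_kv^k\right].
  \label{eq:M}
\end{equation}
As $m\to\infty$ the first bracket tends to $N!/(n)_N=\binom nN^{-1}$. This
proves Equation (\ref{eq:SSM}) and completes the derivation.

\section{Discussions}

The Poisson argument is short because the random catalog is kept finite until
the last step. Once $R$ has been replaced by an integral there are no labels
left to average over, and the cancellation has to be found some other way. In
the multinomial case, the alternating sum in Equation (\ref{eq:SSM}) is simply
$v^{2N}$ times the mean product of the centered windows. In both models,
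estimators of different orders are uncorrelated, since their tuplets never
coincide. The proof is unchanged if the volume element includes a selection
function. Complex windows, as needed for Fourier statistics, only require
conjugating $\Phi_b$ and $w_{b,N}$.

Equation (\ref{eq:P}) shows that a finite random catalog multiplies the Poisson
covariance by exactly $(1+\lambda/\rho)^N$, whatever the geometry. The leading
relative correction is therefore $N\lambda/\rho$. This corrects the value
$\lambda/(N\rho)$ given in Equation 19 of the arXiv version of Szapudi \&
Szalay (1999). For $N=2$ the first bracket of Equation (\ref{eq:M}) is
$2/(n)_2+4/(nm)+2/(m)_2$, in agreement with the unclustered case of Equation 18
of Keih\"anen et al.\ (2019).

The limit of a dense random catalog can also be taken in the counts
themselves. Fix $D$, let $q=N-i\ge1$, and let $\Psi(y_1,\ldots,y_q)$ be the
normalized sum of $\Phi$ over $i$-tuplets of data points. By the
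Cauchy--Schwarz inequality, $\avg{\int\Psi^2}$ is finite. Consider the mean of
$v^q\Psi$ over the $q$-tuplets of $m$ random points. Disjoint tuplets are
independent, and a fraction at most $q^2/m$ of the pairs of tuplets intersect.
The mean square deviation from $\int\Psi$ is therefore at most
$(q^2/m)\,v^q\avg{\int\Psi^2}$. If $R$ is Poisson, then $m\to\infty$ in
probability, and the count carries an extra factor $(m)_q/(\rho v)^q$, which
tends to $1$ in mean square. In either case $\hat D^i\hat R^{q}$ converges in
mean square to $\int\Psi$. In particular, Equation (\ref{eq:SSM}) also holds
when $n$ data points are compared with a Poisson random catalog and
$\rho\to\infty$.

The minimal variance property now follows. Any linear combination $U$ of the
counts $\hat D^i\hat R^{N-i}$, with unit coefficient for $\hat D^N$, can be
written as
\begin{equation}
  U=\sum_{k=0}^N b_k(\hat D-\hat R)^k\hat R^{N-k},\qquad b_N=1.
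\end{equation}
By the previous paragraph, $(\hat D-\hat R)^k\hat R^{N-k}$ has the same mean
square limit as the order $k$ statistic $W$ with window $\Phi^{(k)}$. For $k=0$
this limit is the constant $S$. Different orders are uncorrelated, so their
variances add, and in both models $U=W$ minimizes the limiting variance. For a
Poisson process, with $\Phi_a=\Phi_b=\Phi$,
\begin{equation}
  \lim_{\rho\to\infty}{\rm Var}\,U=\sum_{k=1}^N b_k^2\,\frac{k!\,S_k}{\lambda^k}.
\end{equation}
Since $S_k\ge S^2/v^k>0$, every nonzero $b_k$ with $1\le k<N$ leaves a term
decaying more slowly than $\lambda^{-N}$. For example, $\hat D^2-\hat R^2$ has
$b_1=2$, which gives the familiar excess $4S_1/\lambda$. This comparison is
limited to linear combinations of the counts for unclustered points. The
conjecture of SS that the advantage persists in the presence of clustering is
not addressed here.

In summary, the SS estimator is a sum of uncorrelated tuplet contributions in
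both models. Adding their variances gives Equations (\ref{eq:P}) and
(\ref{eq:M}), and explains why the shot noise is inversely proportional to the
number of $N$-tuplets.

\section*{References}
\begin{list}{}{\leftmargin 2em \itemindent -2em \itemsep 0pt}
\item Diggle, P.J., \& Chetwynd, A.G. 1991, Biometrics, 47, 1155
\item Dynkin, E.B., \& Mandelbaum, A. 1983, Ann. Statist., 11, 739
\item Feldman, H.A., Kaiser, N., \& Peacock, J.A. 1994, ApJ, 426, 23
\item Fromont, M., Laurent, B., \& Reynaud-Bouret, P. 2013, Ann. Statist., 41,
      1431 (arXiv:1203.3572)
\item Hewett, P.C. 1982, MNRAS, 201, 867
\item Hoeffding, W. 1948, Ann. Math. Statist., 19, 293
\item Hoeffding, W. 1961, The Strong Law of Large Numbers for $U$-statistics,
      Univ. North Carolina Inst. Statist. Mimeo Series, No. 302
\item It\^o, K. 1956, Trans. Amer. Math. Soc., 81, 253
\item Keih\"anen, E., et al. 2019, A\&A, 631, A73 (arXiv:1905.01133)
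\item Kingman, J.F.C. 1993, Poisson Processes (Oxford: Oxford Univ. Press)
\item Landy, S.D., \& Szalay, A.S. 1993, ApJ, 412, 64
\item Last, G. 2016, in Stochastic Analysis for Poisson Point Processes, ed.
      G. Peccati \& M. Reitzner (Cham: Springer) (arXiv:1405.4416)
\item Last, G., \& Penrose, M.D. 2011, Probab. Theory Relat. Fields, 150, 663
      (arXiv:0909.3205)
\item Ripley, B.D. 1988, Statistical Inference for Spatial Processes
      (Cambridge: Cambridge Univ. Press)
\item Slepian, Z., \& Eisenstein, D.J. 2015, MNRAS, 454, 4142
\item Szapudi, I., \& Szalay, A.S. 1998, ApJ, 494, L41 (astro-ph/9704241; SS)
\item Szapudi, I., \& Szalay, A.S. 1999, astro-ph/9903132
\item Takahashi, Y. 2010, Proc. Japan Acad. Ser. A, 86, 60
\end{list}

\end{document}
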